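\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{The volume of the set of generalized unistochastic matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d\times d$ bistochastic matrix is $s$-unistochastic if its entries are the normalized squared Frobenius norms of the $s\times s$ blocks of a unitary matrix. Nechita, Ouyang and Szczepanek proved that such matrices, taken over all $s$, are dense in the Birkhoff polytope. We determine how much of the polytope is left out at level $s$. For every fixed $d\geq3$, the missing fraction of the volume is $c_ds^{-(2d-3)}+O(s^{-(2d-2)})$ as $s\to\infty$, with an explicit constant $c_d>0$. The same formula, with the same constant, holds for generalized orthostochastic matrices and for generalized bracelet matrices. For fixed $d\geq4$ and $s\to\infty$, the generalized bracelet matrices that are not $s$-unistochastic have volume of exact order $s^{-(2d-2)}$. We also bound the missing fraction from below by $(c/s)^{2d-3}$ for all $d\geq3$ and $s\geq1$, with an absolute constant $c>0$. The main tool is a sharp inequality for unitary matrices cut into nine blocks.
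\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

We begin by fixing notation. The \emph{Birkhoff polytope} $\mathsf B_d$ consists of the non-negative $d\times d$ matrices in which every line (row or column) sums to one. It has dimension $(d-1)^2$, and we write $\Prob$ for the uniform probability measure on it. Cutting a unitary matrix of order $ds$ into blocks $U_{ij}$ of order $s$ defines a map
$$\varphi_{d,s}\colon\mathcal U(ds)\ni U\longmapsto\big(\tfrac1s\|U_{ij}\|_F^2\big)_{i,j=1}^d\in\mathsf B_d.$$
Its range $\mathsf U_{d,s}$ is the set of \emph{generalized unistochastic}, or $s$-unistochastic, matrices. The image of the orthogonal group is the set $\mathsf O_{d,s}$ of \emph{generalized orthostochastic} matrices. Finally, $B\in\mathsf B_d$ belongs to the set $\mathsf L_{d,s}$ of \emph{generalized bracelet} matrices if any two of its rows, and any two of its columns, occur as the first two rows of some element of $\mathsf U_{d,s}$. Thus
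$$\mathsf O_{d,s}\subseteq\mathsf U_{d,s}\subseteq\mathsf L_{d,s}\subseteq\mathsf B_d.$$

The sets $\mathsf U_{d,s}$ appear in \cite{SAPZ} as transition matrices of quantum channels with a maximally mixed environment. Nechita, Ouyang and Szczepanek \cite{NOS} studied them systematically and introduced the other two families. Their main theorem \cite[Theorem 2.8]{NOS} is that $\bigcup_s\mathsf U_{d,s}$ is dense in $\mathsf B_d$. Its proof uses finitely many matrices at each level, so it gives no information about volume. The one exact value we know of is due to Dunkl and \.Zyczkowski \cite{DZ}:
\begin{equation}\label{eq:DZ}
\Prob(\mathsf U_{3,1})=\frac{8\pi^2}{105}.
\end{equation}
The question of how much of the polytope is reached at a given level has also come up in applications, since $\mathsf O_{d,s}$ is used in \cite{DD} to parametrize bistochastic matrices inside neural networks. We are not aware of an earlier estimate of the rate at which the volume converges.

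\smallskip

Our main result, Theorem \ref{thm:main}, gives this rate together with its leading constant. For every fixed $d\geq3$, as $s\to\infty$,
$$\Prob(\mathsf B_d\setminus\mathsf U_{d,s})=c_d\,s^{-(2d-3)}+O\big(s^{-(2d-2)}\big),$$
where $c_d>0$ is given by \eqref{eq:cd}; for instance, $c_3=1-8\pi^2/105$. The formula is unchanged if $\mathsf U_{d,s}$ is replaced by $\mathsf O_{d,s}$ or by $\mathsf L_{d,s}$. The proof also locates the missing matrices. Up to the error term, they form periodic holes along an explicit list of faces of codimension $2d-3$.

Theorem \ref{thm:uniform} gives bounds that are valid for all $d\geq3$ and $s\geq1$:
$$(c/s)^{2d-3}\leq\Prob(\mathsf B_d\setminus\mathsf U_{d,s})\leq(17d^7/s)^{2d-3},$$
with an absolute constant $c>0$. We do not know whether the factor $d^7$ can be replaced by a constant.

At level $s=1$, the bracelet conditions characterize unistochasticity for $d=3$ \cite{AP}, but not for $d\geq4$; see \cite{RKPZ}. Theorem \ref{thm:bracelet} measures this failure at high levels. For every fixed $d\geq4$, as $s\to\infty$,
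$$\Prob(\mathsf L_{d,s}\setminus\mathsf U_{d,s})=\Theta\big(s^{-(2d-2)}\big).$$
So, among the matrices that are not $s$-unistochastic, the proportion that passes the bracelet test has exact order $1/s$.

\smallskip

The starting point is \cite[Proposition 3.13]{NOS}, by which an $s$-unistochastic matrix of order three with zero diagonal has entries in $\frac1s\Z$. This kind of integrality is familiar from Kitaev's flow of a unitary matrix \cite[Appendix C]{Kit} and from the index of quantum walks \cite{GNVW}. To compute a volume we need to know exactly how much of it survives when the diagonal is small but not zero. Theorem \ref{thm:gap} answers this question. Our constructions are direct sums, as in \cite[Proposition 2.6]{NOS}, with summands that need not meet every block.

\medskip

Section \ref{sec:gap} contains the inequality and the proof of its sharpness. In Section \ref{sec:faces} we classify the faces of small codimension and describe the three sets near them. The volume is computed in Section \ref{sec:volume}, and Section \ref{sec:bracelet} compares $\mathsf U_{d,s}$ with $\mathsf L_{d,s}$.

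\section{A gap inequality for block unitary matrices}\label{sec:gap}

Throughout, $d\geq3$ and $[d]:=\{1,\ldots,d\}$. We write $E_{ij}$ for the matrix units, $\{x\}$ for the fractional part of $x$, and $\equiv$ for congruence modulo $1$. It will be convenient to allow blocks of unequal sizes.

\begin{definition}
Let $U$ be a unitary matrix in which every row and every column carries a label from $[d]$. Let $U_{ij}$ be the submatrix formed by the rows labelled $i$ and the columns labelled $j$. The matrix $(\|U_{ij}\|_F^2)_{i,j\in[d]}$ is called a \emph{profile}. If $U$ is orthogonal, it is called a \emph{real profile}.
\end{definition}

The line sums of a profile count the labels, so they are integers. Hence $B\in\mathsf B_d$ lies in $\mathsf U_{d,s}$ if and only if $sB$ is a profile, and in $\mathsf O_{d,s}$ if and only if $sB$ is a real profile. Taking direct sums shows that sums of real profiles are real profiles.

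\begin{example}
Every non-negative integer matrix is a real profile, obtained by labelling an identity matrix. Next, a \emph{rectangle} is a matrix
$$Q=E_{ij}+E_{i'j'}-E_{ij'}-E_{i'j},\qquad i\neq i',\quad j\neq j',$$
and its \emph{corners} are the positions of its four non-zero entries. For $t\in[0,1]$, the matrix $E_{ij'}+E_{i'j}+tQ$ is the profile of an orthogonal matrix of order two. We call it a \emph{rotation}. It is congruent to $tQ$, and its entries are at most $1$.
\end{example}

\begin{definition}
For $w=(a^2,b^2,c^2)$ with $a,b,c\geq0$, put
$$g(w):=\sqrt{(1-a-b-c)(1-a+b+c)(1+a-b+c)(1+a+b-c)}$$
if $a+b+c\leq1$, and $g(w):=0$ otherwise. Put $f:=(1-g)/2$. The \emph{phase} of a non-negative $3\times3$ matrix $Y$ is
$$\theta(Y):=Y_{12}+\tfrac12(Y_{11}+Y_{22}-Y_{33}).$$
We call $Y$ \emph{admissible} if $\dist(\theta(Y),\Z)\leq f(\diag Y)$.
\end{definition}

The four factors under the square root have mean $1$, so $0\leq g\leq1$. For a given diagonal $w$, admissibility excludes an open arc of phases in $\R/\Z$, of length $g(w)$ and centred at $1/2$. Grouping the factors in pairs, we find for $a+b+c\leq1$ that
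\begin{equation}\label{eq:g}
g(w)^2=S^2-4(ab+c)^2,\qquad\text{where }S:=1+c^2-a^2-b^2\geq0.
\end{equation}

\begin{theorem}\label{thm:gap}
Every $3\times3$ profile is admissible.
\end{theorem}

\begin{proof}
Let $Y$ be the profile of $U$, with diagonal $w=(a^2,b^2,c^2)$, and suppose that $Y$ is not admissible. Then $a+b+c<1$, and $\theta(Y)=n+(1+t)/2$ with $n\in\Z$ and $|t|<g(w)$. Define
$$u:=\sqrt{(S+t)/2},\qquad v:=\sqrt{(S-t)/2},\qquad L:=\begin{bmatrix}u&-b\\-a&v\end{bmatrix}.$$
We have $\|L\|_F^2=1+c^2$, and \eqref{eq:g} gives $\det L=uv-ab>c$. Therefore
\begin{equation}\label{eq:L}
\text{both singular values of $L$ lie in the open interval }(c,1).
\end{equation}
In particular $u,v<1$. Note also that $L^{-1}$ has non-negative entries.

Let $M=(U_{kl})_{k,l\in[2]}$. Let $r$ be the order of $U$ minus the number of rows labelled $3$, minus the number of columns labelled $3$. By unitarity, $\|M\|_F^2=r+c^2$. Setting $n':=r-1-n$, we obtain
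$$Y_{12}=n+u^2,\qquad Y_{21}=n'+v^2.$$
Since $u,v<1$, the integers $n$ and $n'$ are non-negative. The kernel of $[U_{31}\ U_{32}]$ has dimension at least $r$, and $M$ is isometric on it. Composing $M$ with the orthogonal projection onto an $r$-dimensional subspace of this kernel, we get a decomposition
$$M=M'+M'',\qquad\operatorname{rank}M'=r=n+n'+1,\qquad\|M''\|_F=c.$$
Let $c_1$ and $c_2$ be the Frobenius norms of the two block columns of $M''$, so that $c_1^2+c_2^2=c^2$.

Write the vectors in the range of $M'$ as $\xi=(\xi_1,\xi_2)$, according to the row labels. Choose $\alpha\in[0,\pi/2]$ so that $\sin^2\alpha$ is the $(n+1)$-st largest eigenvalue of the quadratic form $\|\xi_1\|^2$ on this range. Then
$$\cos\alpha\,\|\xi_1\|\leq\sin\alpha\,\|\xi_2\|$$
on a subspace of codimension $n$ in the range, and the reverse inequality holds on a subspace of codimension $n'$.

Let $\Pi$ be the orthogonal projection onto the preimage of the first subspace under the second block column of $M'$. Squaring the inequality and summing over an orthonormal basis of this preimage gives
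$$\cos\alpha\,\|M'_{12}\Pi\|_F\leq\sin\alpha\,\|M'_{22}\Pi\|_F.$$
The kernel of $\Pi$ has dimension at most $n$ and $U_{12}$ is a contraction, so $\|U_{12}\Pi\|_F^2\geq Y_{12}-n=u^2$. By the triangle and Cauchy--Schwarz inequalities,
$$u\cos\alpha-b\sin\alpha\leq\cos\alpha\,\|M''_{12}\|_F+\sin\alpha\,\|M''_{22}\|_F\leq c_2.$$
The same argument, applied to the second subspace and the first block column, yields
$$v\sin\alpha-a\cos\alpha\leq c_1.$$
Thus $L(\cos\alpha,\sin\alpha)^\top\leq(c_2,c_1)^\top$ entrywise. Multiplying by the non-negative matrix $L^{-1}$ and taking norms gives $1\leq c\,\|L^{-1}\|$, which contradicts \eqref{eq:L}.
\end{proof}

\begin{example}
Let $B\in\mathsf B_3$ have diagonal entries $x$ and off-diagonal entries $(1-x)/2$. Then $\theta(sB)=s/2$. For odd $s$, the condition $B\in\mathsf U_{3,s}$ therefore forces $x\geq1/(9s)$. A $3$-unistochastic matrix of this form with $x=1/27$ is exhibited at the end of \cite[Section 3]{NOS}, and we see that this example is extremal.
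\end{example}

The next result shows that the function $f$ cannot be lowered, even for real profiles.

\begin{proposition}\label{prop:sharp}
Let $Y$ be admissible, with trace at most $1$. Then some sum $Y'$ of at most six matrices from $\mathsf O_{3,1}$ satisfies $\diag Y'=\diag Y$ and $Y'_{12}\equiv Y_{12}$.
\end{proposition}

\begin{proof}
First take any $w'=(a^2,b^2,c^2)$ with $a+b+c\leq1$, and define $u,v$ as in the previous proof, now with $t=\pm g(w')$. Then $uv=ab+c$, so $\big[\begin{smallmatrix}a&u\\v&b\end{smallmatrix}\big]$ has singular values $1$ and $c$. It is therefore the upper left corner of an orthogonal matrix of order three with last diagonal entry $c$. This gives two elements of $\mathsf O_{3,1}$ with diagonal $w'$, whose phases are congruent to $f(w')$ and $-f(w')$. If $w'$ has a single non-zero coordinate $x$, then $f(w')=x/2$.

Now let $w=\diag Y$ and $\tau=w_1+w_2+w_3\leq1$. The phase is additive. Splitting each coordinate of $w$ into two parts, used with opposite signs, we reach every phase in $[-\tau/2,\tau/2]$ with six summands. Using one summand with diagonal $\lambda w$, and three for the coordinates of $(1-\lambda)w$, we reach the phases
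$$\pm\big(f(\lambda w)+(1-\lambda)\tau/2\big),\qquad0\leq\lambda\leq\lambda_0:=\max\Big(1,\sum\nolimits_k\sqrt{w_k}\Big)^{-2}.$$
The expression in parentheses is continuous in $\lambda$. It equals $\tau/2$ at $\lambda=0$ and is at least $f(w)$ at $\lambda=\lambda_0$. Hence every phase in $[-f(w),f(w)]$ is reached modulo $1$, and one of them is congruent to $\theta(Y)$.
\end{proof}

\section{Faces of small codimension}\label{sec:faces}

The \emph{support} $G\subseteq[d]^2$ of a non-empty face $F$ of $\mathsf B_d$ is the set of positions at which some element of $F$ is positive. Its complement $Z$ is the \emph{zero set} of $F$. We view $G$ as a bipartite graph on the rows and columns. Let $V_G$ be the space of real matrices supported on $G$ with zero line sums; this is the direction space of $F$. Let $W_G\subseteq V_G$ be the span of the rectangles supported on $G$.

Fix a spanning forest of $G$. The entries of an element of $V_G$ on the edges outside the forest can be chosen freely. The remaining entries are found from the line sums by removing leaves one at a time, and this procedure preserves integrality. Consequently, $F$ has codimension $|Z|$ when $G$ is connected. Moreover, for any $G$,
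\begin{equation}\label{eq:forest}
\text{a matrix with integer line sums that is integral outside $G$ lies in }\mathcal M_d(\Z)+V_G.
\end{equation}
The functions on $G$ orthogonal to $V_G$ are those of the form $(i,j)\mapsto\alpha_i+\beta_j$. We call them \emph{trivial}.

\subsection{Critical faces}

\begin{definition}
Consider partitions $[d]=R_1\sqcup R_2\sqcup R_3=C_1\sqcup C_2\sqcup C_3$ into non-empty sets such that
$$|C_1|=|C_2|=|R_3|=1\qquad\text{or}\qquad|R_1|=|R_2|=|C_3|=1.$$
The face formed by the bistochastic matrices vanishing on $Z=\bigcup_kR_k\times C_k$ is called \emph{critical}. We fix one such pair of partitions for each critical face. For a $d\times d$ matrix $X$, we then write $\bar X$ for the $3\times3$ matrix of the sums of $X$ over the blocks $R_k\times C_l$.
\end{definition}

In the first case, spread mass $1/2$ evenly over each of the blocks $(1,2),(2,1),(3,1),(3,2)$, and mass $|R_k|-1/2$ over the block $(k,3)$ for $k=1,2$. The result is a bistochastic matrix vanishing exactly on $Z$. The second case is the transpose of the first. So a critical face has zero set $Z$, connected support, and codimension $|Z|=2d-3$. Its six non-zero blocks form a cycle. Choosing one row in each $R_k$ and one column in each $C_k$ gives an integer matrix $\Gamma\in V_G$ with entries $\pm1$ along a hexagon and $\bar\Gamma_{12}=1$.

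\begin{proposition}\label{prop:class}
Let $F$ be a face of codimension at most $2d-3$, with support $G$.
\begin{enumerate}
\item If $G$ is disconnected, then $G=\{(1,1)\}\cup\{2,\ldots,d\}^2$ up to permutations of rows and columns.
\item If $G$ is connected, then every position outside $G$ is a corner of a rectangle whose other three corners lie in $G$. Moreover, $W_G=V_G$ unless $F$ is critical.
\item If $F$ is critical, then $W_G$ contains every $X\in V_G$ with $\bar X_{12}=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) The face lies in a copy of $\mathsf B_m\times\mathsf B_{d-m}$ with $0<m<d$. This has codimension $2m(d-m)-1$, which is at least $2d-3$, with equality only for $m\in\{1,d-1\}$.

(2) Here $|Z|\leq2d-3$. Suppose that $(i,j)\in Z$ is not a corner of such a rectangle, and let $p,q\geq1$ be the degrees of row $i$ and column $j$. No neighbour of $j$ is adjacent to a neighbour of $i$. Hence
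$$|Z|\geq(d-p)+(d-q)-1+pq=2d-2+(p-1)(q-1),$$
a contradiction.

Suppose now that $W_G\neq V_G$, so that some non-trivial function $\gamma$ on $G$ is orthogonal to $W_G$. Since $|Z|<2d$, there are a column $j_0$ and a row $i_0$ such that $j_0$ is adjacent to all the rows other than $i_0$. Subtracting a trivial function, we may assume that $\gamma_{ij_0}=0$ for $i\neq i_0$. The rectangles through column $j_0$ then show that, outside row $i_0$, the function $\gamma$ is constant on each column. So we may assume that $\gamma$ vanishes outside row $i_0$. Being non-trivial, it is not constant on that row.

Split the neighbours of $i_0$ into a level set $A$ of $\gamma$ and the rest $A'$, both non-empty. No other row is adjacent to both $A$ and $A'$. Let $R$ be the set of rows other than $i_0$ that are adjacent to $A$, and let $R'$ be the set of the remaining rows other than $i_0$. Since $G$ is the connected support of a bistochastic matrix, every non-empty proper set of columns has more neighbours than elements. Thus $|R|\geq|A|$ and $|R'|\geq|A'|$. In particular $|A|+|A'|\leq d-1$, so $A'':=[d]\setminus(A\cup A')$ is non-empty. The three blocks $R\times A'$, $R'\times A$ and $\{i_0\}\times A''$ lie in $Z$, and their total size is
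$$2d-3+(|R|-1)(|A'|-1)+(|R'|-1)(|A|-1).$$
Therefore they make up all of $Z$, and both products vanish. If $|A|=|A'|=1$, the face is critical. Otherwise, by symmetry, $|A'|\geq2$. Then $|R|=1$ and hence $|A|=1$, so the face is again critical.

(3) Let $\gamma$ be orthogonal to $W_G$. The set $R_k\times([d]\setminus C_k)$ lies in $G$, so on it $\gamma_{ij}=\alpha_i+\beta_j^{(k)}$. For $\{k,k',l\}=[3]$, the rectangles in $(R_k\cup R_{k'})\times C_l$ show that $\beta^{(k)}-\beta^{(k')}$ is constant on $C_l$. Modulo trivial functions, $\gamma$ is therefore constant on each of the six blocks. These form a cycle, so we may further make $\gamma$ vanish on all of them except $R_1\times C_2$. Hence $\gamma$ is orthogonal to every $X\in V_G$ with $\bar X_{12}=0$.
\end{proof}

\subsection{Matrices close to a face}

We need two constructions. The first corrects the large entries of a matrix. The second lifts an orthogonal matrix of order three to the partitions of a critical face.

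\begin{lemma}\label{lem:complete}
Let $G\subseteq[d]^2$ and let $P$ be a real profile. Suppose that $X-P$ is non-negative, is at least $d^2$ on $G$, and belongs to $\mathcal M_d(\Z)+W_G$. Then $X$ is a real profile.
\end{lemma}

\begin{proof}
Write $X-P\equiv\sum_kt_kQ_k$, with at most $d^2$ rectangles $Q_k$ supported on $G$ and with $t_k\in[0,1)$. Subtracting the corresponding rotations from $X-P$ leaves a non-negative integer matrix. So $X$ is a sum of real profiles.
\end{proof}

\begin{lemma}\label{lem:lift}
Fix a critical face and, for each $k\in[3]$, a probability vector $\pi^k$ on $R_k\times C_k$. For every $Y\in\mathsf O_{3,1}$ there is a real profile $P$, with entries at most $2d$, that equals $Y_{kk}\pi^k$ on $R_k\times C_k$ and satisfies $\bar P_{12}\equiv Y_{12}$.
\end{lemma}

\begin{proof}
Start from an orthogonal matrix of order three realizing $Y$. Label its $k$-th row by an element of $R_k$ and its $k$-th column by an element of $C_k$. We treat $k=1,2,3$ in turn.

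If $|C_k|=1$, add an identity matrix of order $|R_k|-1$ as a direct summand, and give its columns labels outside $C_k$. Multiply the $k$-th row and the new rows, on the left, by an orthogonal matrix with first column $\sqrt{\pi^k}$. Label the resulting rows by the elements of $R_k$. If $|C_k|>1$, then $|R_k|=1$, and we perform the transposed operation.

This step distributes $Y_{kk}$ over $R_k\times C_k$ according to $\pi^k$. It leaves the profile unchanged on the other two diagonal blocks, and it changes all block sums by integers. The final matrix has order $|Z|\leq2d$, which bounds the entries of its profile.
\end{proof}

From now on, $T:=6d^2$. For a critical face $F$, define the set of \emph{holes along $F$} by
$$\mathsf H_{F,s}:=\{B\in\mathsf B_d\,:\,s\bar B\text{ is not admissible}\}.$$

\begin{proposition}\label{prop:local}
Let $s\geq1$ and let $F$ be a face of codimension at most $2d-3$.
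\begin{enumerate}
\item If $F$ is critical, then $\mathsf H_{F,s}\cap\mathsf L_{d,s}=\emptyset$.
\item Let $B\in\mathsf B_d$ satisfy $sB\geq T$ on the support of $F$. Then $B\in\mathsf O_{d,s}$, unless $F$ is critical and $B\in\mathsf H_{F,s}$.
\end{enumerate}
\end{proposition}

\begin{proof}
(1) Let $B\in\mathsf L_{d,s}$ and suppose that $|R_1|=|R_2|=1$. Some $B'\in\mathsf U_{d,s}$ agrees with $B$ in these two rows. The column sums then force $\bar B'=\bar B$. Merging labels shows that $s\bar B'$ is a $3\times3$ profile, so it is admissible by Theorem \ref{thm:gap}. If $|C_1|=|C_2|=1$, we use these two columns instead.

(2) Put $X:=sB$. In each case we construct a real profile $P$, with entries at most $5d^2$, such that $X-P$ is non-negative and integral on $Z$. By \eqref{eq:forest}, we then have $X-P\in\mathcal M_d(\Z)+V_G$. By Lemma \ref{lem:complete}, it only remains to replace $V_G$ by $W_G$.

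Suppose that $G$ is disconnected, as in Proposition \ref{prop:class}(1). Then $W_G=V_G$. The vectors $(X_{i1})_{i\geq2}$ and $(X_{1j})_{j\geq2}$ have the same sum, so they are the row and column sums of a non-negative matrix $(\pi_{ij})_{i,j\geq2}$. Let $P$ be the sum, over $i,j\geq2$, of the rotations on $\{1,i\}\times\{1,j\}$ having the entry $\{\pi_{ij}\}$ at $(i,1)$ and $(1,j)$.

Suppose that $G$ is connected and $F$ is not critical. Again $W_G=V_G$. For each $e\in Z$, take a rotation with the entry $\{X_e\}$ at $e$ and with its other corners in $G$. Let $P$ be their sum.

Finally, suppose that $F$ is critical and $\bar X$ is admissible. Put $w:=\diag\bar X$ and $\lambda:=1/\max(1,w_1+w_2+w_3)$. If $\lambda=1$, let $P'=0$. Otherwise, let $P'$ be a sum of rotations as in the previous case, with the entries $\{(1-\lambda)X_e\}$ for $e\in Z$.

A non-negative matrix with diagonal $\lambda w$ and with $(1,2)$ entry congruent to $\bar X_{12}-\bar P'_{12}$ is admissible. For $\lambda=1$ this is our assumption. For $\lambda<1$ the trace is $1$, so $g(\lambda w)=0$. Proposition \ref{prop:sharp} and Lemma \ref{lem:lift} now give a real profile $P''$, with entries at most $12d$, such that
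$$P''=\lambda X\text{ on }Z,\qquad\bar P''_{12}\equiv\bar X_{12}-\bar P'_{12}.$$
Take $P:=P'+P''$, and write $X-P\equiv X'$ with $X'\in V_G$. Then $\bar X'_{12}$ is an integer. So $X-P\equiv X'-\bar X'_{12}\Gamma$, and the last matrix lies in $W_G$ by Proposition \ref{prop:class}(3).
\end{proof}

\section{The missing volume}\label{sec:volume}

We denote by $\vol$ the Lebesgue measure on the affine hull of a face, normalized so that the integer matrices in it form a lattice of covolume one. If the support is connected, this is the standard Lebesgue measure in the entries outside any spanning tree. In this section and the next, implied constants may depend on $d$ unless we say otherwise.

We first show that Proposition \ref{prop:local} applies to all but a small set of matrices. Let $s\geq d^2T$. Write each $B\in\mathsf B_d$ as a convex combination of at most $d^2$ permutation matrices. Let $F(B)$ be the smallest face containing those whose weight is at least $T/s$; there is at least one of them. Then $sB\geq T$ on the support of $F(B)$, and $sB\leq d^2T$ on its zero set.

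\begin{lemma}\label{lem:exceptional}
Let $s\geq d^2T$ and $d\leq m\leq(d-1)^2$. The matrices $B$ for which $F(B)$ has codimension at least $m$ lie in a set $\mathsf E_m$ with $\Prob(\mathsf E_m)\leq(17d^7/s)^m$.
\end{lemma}

\begin{proof}
Such a matrix has $m$ entries that are at most $d^2T/s$ and that are affinely independent as functions on $\mathsf B_d$. Fix $m$ independent positions and put $N=(d-1)^2$. The projection of $\mathsf B_d$ onto these entries is a full-dimensional lattice polytope in $\R^m$, so its volume is at least $1/m!$.

The Rogers--Shephard inequality \cite{RS} states that, for a convex body $K\subseteq\R^m\times\R^{N-m}$, the volume of the projection onto $\R^m$ times the volume of any fibre is at most $\binom Nm\vol K$. Hence the joint density of our $m$ entries under $\Prob$ is at most $\binom Nm m!\leq d^{2m}$. There are at most $\binom{d^2}m\leq(ed)^m$ choices of positions, and a union bound gives $(6ed^7/s)^m$.
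\end{proof}

\begin{lemma}\label{lem:slice}
Let $F$ be a face with connected support and zero set $Z$, and let $\ell$ be a linear functional that is not constant on $F$. Let $K\geq0$ be fixed, and let $J(\xi)\subseteq\R/\Z$, for $\xi\in[0,1]^Z$, be a measurable family of possibly empty arcs. The set of $B\in\mathsf B_d$ such that
$$\xi:=sB|_Z\in[0,1]^Z,\qquad s\ell(B)\in J(\xi),\qquad sB\geq K\text{ outside }Z$$
has volume $s^{-|Z|}\big(\vol(F)\int|J(\xi)|\,d\xi+O(1/s)\big)$.
\end{lemma}

\begin{proof}
Use as coordinates the entries outside a spanning tree of the support. They consist of $B|_Z$ and of a vector $\eta$ that parametrizes $F$. For fixed $\xi$, the possible values of $\eta$ are described by the inequalities defining $F$, with constant terms shifted by $O(1/s)$. They form a set whose symmetric difference with $F$ has volume $O(1/s)$.

Fix a direction in $\eta$ along which $\ell$ is not constant. On each line in this direction, the condition $s\ell(B)\in J(\xi)$ is periodic, with period $O(1/s)$ and density $|J(\xi)|$. So the slice has volume $\vol(F)|J(\xi)|+O(1/s)$, uniformly in $\xi$. Integrating over $B|_Z=\xi/s$ completes the proof.
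\end{proof}

We can now prove the main theorem. For a critical face $F$, put $n_k(F):=|R_k||C_k|$, and define
\begin{equation}\label{eq:cd}
c_d:=\sum_{F\text{ critical}}\frac{\vol F}{\vol\mathsf B_d}\int_{[0,1]^3}g(w)\prod_{k=1}^3\frac{w_k^{n_k(F)-1}}{(n_k(F)-1)!}\,dw>0.
\end{equation}

\begin{theorem}\label{thm:main}
Fix $d\geq3$, and let $\mathsf X_{d,s}$ be any one of $\mathsf O_{d,s}$, $\mathsf U_{d,s}$, $\mathsf L_{d,s}$. As $s\to\infty$,
$$\Prob(\mathsf B_d\setminus\mathsf X_{d,s})=c_d\,s^{-(2d-3)}+O\big(s^{-(2d-2)}\big).$$
\end{theorem}

\begin{proof}
By Proposition \ref{prop:local}, whose second part we apply to the face $F(B)$,
$$\bigcup_{F\text{ critical}}\mathsf H_{F,s}\subseteq\mathsf B_d\setminus\mathsf X_{d,s}\subseteq\mathsf E_{2d-2}\cup\bigcup_{F\text{ critical}}\mathsf H_{F,s}.$$
If $B\in\mathsf H_{F,s}$, then $sB<1$ on the zero set of $F$, so $F(B)\subseteq F$. Two distinct critical faces meet in codimension at least $2d-2$, if at all. Hence the pairwise intersections of the sets $\mathsf H_{F,s}$ lie in $\mathsf E_{2d-2}$, and Lemma \ref{lem:exceptional} gives
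$$\Prob(\mathsf B_d\setminus\mathsf X_{d,s})=\sum_{F\text{ critical}}\Prob(\mathsf H_{F,s})+O\big(s^{-(2d-2)}\big).$$

We compute each term with Lemma \ref{lem:slice}, taking $K=0$ and $\ell(B)=\theta(\bar B)$. This functional is not constant on $F$, because $\bar\Gamma_{12}=1$. The arc $J(\xi)$ is the excluded arc, of length $g(w)$, where $w_k$ is the sum of $\xi$ over $R_k\times C_k$. Under summation of coordinates, Lebesgue measure on $\R_+^n$ is sent to the measure with density $x^{n-1}/(n-1)!$. This yields \eqref{eq:cd}.
\end{proof}

\begin{example}\label{ex:three}
Let $\mathsf H$ be the set of non-admissible matrices in $\mathsf B_3$. For $B\in\mathsf B_3$ we have $B_{12}+B_{21}=S$ and $\theta(B)=(1+t)/2$, where $t=B_{12}-B_{21}$. So $B\in\mathsf H$ means that $|t|<g(\diag B)$. By \eqref{eq:g}, and since $S>2(ab+c)$ is equivalent to $a+b+c<1$, this says that
$$\sqrt{B_{12}B_{21}}-\sqrt{B_{11}B_{22}}>\sqrt{B_{33}}.$$
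By \eqref{eq:L}, every pair $(w,t)$ with $|t|<g(w)$ comes from a bistochastic matrix. Thus $\vol\mathsf H=\int g$.

A matrix in $\mathsf B_3$ fails to be unistochastic exactly when one of the three numbers $\sqrt{B_{1j}B_{2j}}$ exceeds the sum of the other two \cite{AP}. In view of the identity
$$B_{13}B_{23}-B_{11}B_{21}-B_{12}B_{22}=B_{11}B_{22}+B_{12}B_{21}-B_{33},$$
this happens for $j=3$ exactly when $|\sqrt{B_{12}B_{21}}-\sqrt{B_{11}B_{22}}|>\sqrt{B_{33}}$. Hence $\mathsf B_3\setminus\mathsf U_{3,1}$ is the disjoint union of the six images of $\mathsf H$ under column permutations. There are six critical faces, each an edge of volume $1$, and \eqref{eq:DZ} gives
$$c_3=6\,\Prob(\mathsf H)=1-\frac{8\pi^2}{105}.$$
\end{example}

We turn to bounds that hold for all values of the parameters. Let $F_0$ be the critical face with
$$R_1=C_3=\{1\},\qquad R_2=C_2=\{2\},\qquad R_3=C_1=\{3,\ldots,d\}.$$
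Its zero set consists of $(2,2)$ and of the positions $(1,j)$ and $(j,1)$ with $j\geq3$.

\begin{theorem}\label{thm:uniform}
There is an absolute constant $c>0$ such that, for all $d\geq3$ and $s\geq1$,
$$(c/s)^{2d-3}\leq\Prob(\mathsf B_d\setminus\mathsf L_{d,s})\leq\Prob(\mathsf B_d\setminus\mathsf U_{d,s})\leq\Prob(\mathsf B_d\setminus\mathsf O_{d,s})\leq(17d^7/s)^{2d-3}.$$
\end{theorem}

\begin{proof}
In this proof all constants are absolute. The upper bound is trivial if $s<d^2T$. Otherwise, Proposition \ref{prop:local} gives $\mathsf B_d\setminus\mathsf O_{d,s}\subseteq\mathsf E_{2d-3}$, and Lemma \ref{lem:exceptional} applies.

For the lower bound we estimate the volume of $\mathsf H_{F_0,s}$. Choose $\delta\in(0,1/2)$ so that the matrices in $\mathsf H$ with all entries at least $\delta$ form a set $\mathsf H'$ of positive volume. Put $P=E_{21}+E_{32}+E_{13}$, and consider the matrices
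$$A=\tfrac1s\big(H+kP+(s-1-k)P^\top\big)\in\mathsf B_3,\qquad H\in\mathsf H',\quad k\in\Z,\quad\tfrac{s-1}2\leq k\leq s-1.$$
They form a set of volume at least $\frac12\vol(\mathsf H')s^{-3}$. For each of them, $sA$ is not admissible, and
$$A_{11},A_{33}\geq\delta/s,\qquad A_{21},A_{32}\geq\delta.$$
This settles $d=3$, so let $n:=d-2\geq2$.

Every $B\in\mathsf B_d$ with $\bar B=A+(n-1)E_{31}$ belongs to $\mathsf H_{F_0,s}$. Its upper left $2\times2$ corner is determined by $A$. The rest of its first two rows and columns consists of four vectors in $\R^n$, with sums $A_{11},A_{21},A_{32},A_{33}$. We require a vector with sum $\sigma$ to have its entries in $[\frac{\sigma}{2n},\frac{3\sigma}{2n}]$. In the first $n-1$ coordinates, such vectors fill a volume of at least $\sigma^{n-1}n^{-n}$. Indeed, the density of a sum of $n$ independent uniform variables on $[0,1]$ is largest at $n/2$, and so is at least $1/n$ there.

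The remaining $n\times n$ block then has prescribed line sums, all at least $\lambda:=1-\frac3{2n}$. The possible blocks therefore contain a translate of $\lambda\mathsf B_n$. Integrating in the coordinates $(B_{ij})_{i,j<d}$, we obtain
$$\vol\mathsf H_{F_0,s}\geq\frac{\vol\mathsf H'}{2s^3}\Big(\frac{\delta^4}{s^2}\Big)^{n-1}n^{-4n}\lambda^{(n-1)^2}\vol\mathsf B_{d-2}\geq e^{-O(d)}d^{-4d}s^{-(2d-3)}\vol\mathsf B_{d-2}.$$
Canfield and McKay \cite{CM} proved that the Euclidean volume of $\mathsf B_d$, which equals $d^{d-1}\vol\mathsf B_d$, is
$$(2\pi)^{-d+1/2}d^{-(d-1)^2}e^{d^2+1/3+o(1)}.$$
It follows that $\vol\mathsf B_{d-2}/\vol\mathsf B_d=d^{4d}e^{O(d)}$. Thus $\Prob(\mathsf H_{F_0,s})\geq e^{-O(d)}s^{-(2d-3)}$, and Proposition \ref{prop:local}(1) finishes the proof.
\end{proof}

\section{Beyond the generalized bracelet conditions}\label{sec:bracelet}

Two rows of a bistochastic matrix of order three determine the third, so $\mathsf L_{3,s}=\mathsf U_{3,s}$. For $d\geq4$, Theorem \ref{thm:main} shows that the two missing volumes agree to leading order. We now show that they differ at the very next order. This requires a second obstruction, which involves four groups of rows and columns.

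\begin{lemma}\label{lem:four}
There is an absolute constant $\varepsilon\in(0,1)$ such that no $4\times4$ profile $Y$ satisfies
$$Y_{22},Y_{33},Y_{14},Y_{41}\leq\varepsilon^2,\qquad Y_{13},Y_{31}\leq\tfrac13,\qquad\{Y_{11}\}\in\big[\tfrac1{10},\tfrac14\big].$$
\end{lemma}

\begin{proof}
Let $Y$ be the profile of $U$, and assume the first two conditions. By orthogonality of block columns $1,2$ and of block rows $1,3$, the matrices
$$D:=U_{12}^*U_{11}+U_{32}^*U_{31},\qquad D':=U_{31}U_{11}^*+U_{32}U_{12}^*$$
have Frobenius norm at most $2\varepsilon$. Let $U_{11}=\sum_k\sigma_kx_ky_k^*$ be a singular value decomposition. Put $p_k:=U_{12}^*x_k$ and $q_k:=U_{31}y_k$. Then $\sum_k\|q_k\|^2\leq1/3$, and
$$\sigma_kp_k+U_{32}^*q_k=Dy_k,\qquad\sigma_kq_k+U_{32}p_k=D'x_k.$$
Take the scalar product of the first equation with $p_k$ and of the second with $q_k$, and subtract the real parts. The terms containing $U_{32}$ cancel, and we get
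\begin{equation}\label{eq:pq}
\sigma_k\,\big|\|p_k\|-\|q_k\|\big|\leq\delta_k:=\max(\|Dy_k\|,\|D'x_k\|),\qquad\sum\nolimits_k\delta_k^2\leq8\varepsilon^2.
\end{equation}
The normalization of the first block row gives $1-\sigma_k^2=\|p_k\|^2+\rho_k$, where $\rho_k\geq0$ and $\sum_k\rho_k\leq1/3+\varepsilon^2$.

If $\sigma_k\leq1/2$, then $\|p_k\|^2\geq5/12-\varepsilon^2$, so $\|p_k\|-\|q_k\|\geq1/20$ for small $\varepsilon$. By \eqref{eq:pq}, the sum of $\sigma_k^2$ over these indices is $O(\varepsilon^2)$. If $\sigma_k>1/2$, then $\|p_k\|\leq\|q_k\|+2\delta_k$. So the sum of $1-\sigma_k^2$ over these indices is at most $2/3+O(\varepsilon)$. If there are $n$ indices of the second kind, then
$$n-\tfrac23-O(\varepsilon)\leq Y_{11}\leq n+O(\varepsilon^2),$$
with absolute constants. For small $\varepsilon$, this excludes the third condition.
\end{proof}

\begin{theorem}\label{thm:bracelet}
For every fixed $d\geq4$, as $s\to\infty$,
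$$\Prob(\mathsf L_{d,s}\setminus\mathsf U_{d,s})=\Theta\big(s^{-(2d-2)}\big).$$
\end{theorem}

\begin{proof}
The upper bound follows from Theorem \ref{thm:main}. For the lower bound, consider the face $F_1:=\{B\in F_0:B_{33}=0\}$.

Replacing the entry $(2,2)$ by $1-B_{11}=B_{12}=B_{21}$, and deleting the first row and column, identifies $F_0$ with $\mathsf B_{d-1}$. Since $d-1\geq3$, prescribing one zero in $\mathsf B_{d-1}$ leaves every other entry non-constant. So $B_{11}$ is not constant on $F_1$, and the zero set $Z$ of $F_1$ is that of $F_0$ together with $(3,3)$. In particular $|Z|=2d-2$. The support is connected, because rows $2$ and $4$ have a common neighbour and together meet all the columns.

Let $\mathsf S_s$ be the set of $B\in\mathsf B_d$ such that
\begin{itemize}
\item $sB_{13},sB_{31}\in[\frac14,\frac13]$, and $sB\leq\varepsilon^2/d$ on the rest of $Z$;
\item $\{sB_{11}\}\in[\frac1{10},\frac14]$, and $sB\geq dT$ outside $Z$.
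\end{itemize}
By Lemma \ref{lem:slice}, the volume of $\mathsf S_s$ has exact order $s^{-(2d-2)}$. Merging the labels $4,\ldots,d$ and applying Lemma \ref{lem:four} shows that $\mathsf S_s\cap\mathsf U_{d,s}=\emptyset$. It remains to prove that $\mathsf S_s\subseteq\mathsf L_{d,s}$. As $\mathsf S_s$ is invariant under transposition, it is enough to consider pairs of rows.

Let $B\in\mathsf S_s$ and fix two rows. Let $B'$ be obtained from $B$ by replacing each of the other rows with the average of those $d-2$ rows. It suffices to show that $B'\in\mathsf O_{d,s}$. Apply the same averaging to a relative interior point of $F_1$, and let $F'$ be the smallest face containing the result. Then $sB'\geq T$ on the support of $F'$.

If the two rows are $1$ and $2$, then $F'=F_0$. Two diagonal entries of $s\bar B'$ are at least $1/4$, so $g$ vanishes at its diagonal and $s\bar B'$ is admissible.

For any other pair, the two rows contain at most $d$ positions of $Z$. The averaged rows have a zero only in a column whose support in $F_1$ lies within the pair. This happens only for $d=4$, the pair $\{2,4\}$ and column $3$, in which case $F'$ has four zeros in total. Thus $F'$ has codimension at most $d\leq2d-4$, and it is not critical.

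In both cases Proposition \ref{prop:local}(2) gives $B'\in\mathsf O_{d,s}$.
\end{proof}

\end{document}
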